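# The Exact Regret of Online Learning with a Hint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online linear optimization when, before each round, the player sees a unit vector whose correlation with the coming loss vector is at least $\alpha$. Let $G$ bound the loss vectors, let $\rho$ be the largest radius of curvature of the action set, and put $s_0=0$ and $s_t^2=s_{t-1}^2+2\alpha s_{t-1}+1$. We give an algorithm with regret at most $\rho G(s_T-\alpha T)$, and we show that this is exactly the minimax regret on a Euclidean ball, for every $T$ and $\alpha$. For every compact convex set in dimension at least two, the minimax regret divided by $\ln T$ converges to $\frac{1-\alpha^2}{2\alpha}\rho G$. In particular, strong convexity is necessary as well as sufficient for logarithmic regret. A second algorithm attains the same leading constant without knowing $\alpha$ or $T$, even when the hints are correct only on average and a constant fraction of them are wrong.

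## 1 Introduction

In online linear optimization, a player repeatedly picks an action $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$, sees a loss vector $c_t$, and pays $c_t^\top x_t$. The worst-case regret against the best fixed action is of order $\sqrt T$. Dekel, Flajolet, Haghtalab and Jaillet [7] showed that a little advance information changes this rate. In their model, the player first sees a unit vector $v_t$, the *hint*, such that $v_t^\top c_t\ge\alpha\|c_t\|$.

Their main theorem [7, Theorem 3.3] concerns a symmetric $(C,2)$-uniformly convex set lying between the centered Euclidean balls of radii $r$ and $R$. For losses with $\|c_t\|\le G$, it bounds the regret by

$$\frac{d\,G R^2}{8\alpha Cr}\,\bigl(1+\log(T+1)\bigr).\tag{1}$$

Later work removed the factor $d$ [3, 4]. We find the optimal form of this theorem: the best bound, the geometric quantity that governs it, and the exact class of sets to which it applies. We also weaken its assumption on the hints.

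The geometric quantity is the largest radius of curvature $\rho=\rho(\mathcal K)$, which we define in Section 2 without assuming smoothness or symmetry. Under the hypotheses of (1), $\rho\le R^2/(8Cr)$. Define

$$s_0=0,\qquad s_t=\sqrt{s_{t-1}^2+2\alpha s_{t-1}+1},\qquad \Gamma_T(\alpha)=s_T-\alpha T.\tag{2}$$

In Section 3, we give an algorithm whose regret is at most

$$\rho G\,\Gamma_T(\alpha)\;\le\;\rho G\,\min\Bigl\{\sqrt T,\ \frac{1-\alpha^2}{2\alpha}(1+\ln T)\Bigr\}.$$

This is smaller than (1) by a factor of at least $2d/(1-\alpha^2)$.

In Section 4, we require only that the running sums of $v_t^\top c_t-\alpha\|c_t\|$ not be too negative. An algorithm that knows neither $\alpha$ nor $T$ then has regret $\frac{1-\alpha^2}{2\alpha}\rho G\ln T+O(1)$. Its regret is $O(\sqrt T)$ for arbitrary hints, and $O(\sqrt{B/\alpha}+\alpha^{-1}\log T)$ when $B$ hints are invalid.

In Section 5, we prove matching lower bounds. The bound $\rho G\,\Gamma_T(\alpha)$ is the exact value of the game on a ball. The coefficient $\frac{1-\alpha^2}{2\alpha}\rho G$ of $\ln T$ is optimal for each individual set $\mathcal K$.

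### 1.1 Comparison with Earlier Bounds

Hazan and Megiddo [10] obtained logarithmic regret on the ball when one coordinate of the loss is known in advance, and [7] extended this to directional hints. The strongest earlier bounds that we know are due to Bhaskara, Cutkosky, Kumar and Purohit. They proved a dimension-free $O(\alpha^{-1}\log T)$ bound for unit balls of strongly convex norms [3]. On the Euclidean unit ball, their explicit bound is $\frac12+\frac4\alpha\log T$ [4, Theorem 1].

Known lower bounds include $\Omega(\log T)$ [7] and $\Omega(1/\alpha)$ [4] on the ball. A construction of Huang, Lattimore, György and Szepesvári [11] gives order $\rho\alpha^{-1}\log T$ on ellipses, for $\alpha$ bounded away from one. These results do not determine the minimax regret, or its leading constant, for any strongly convex set.

With $B$ invalid hints and known $\alpha$, the bound of [4] is $O(\sqrt{(B/\alpha)\log T}+\alpha^{-1}\log T)$. Theorem 4.2 removes the logarithm from the first term and does not need $\alpha$. When a constant fraction of the hints are wrong, the bounds of [3, 4, 5] are of order at least $\sqrt T$. Ours remains logarithmic as long as the hints are good on average. Hints that are valid in expectation appear in [7, Theorem C.2], which requires independent rounds and pays a factor equal to the number of possible hints.

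All these comparisons are made in the model of [7]. The papers [3, 4, 5] use the condition $v_t^\top c_t\ge\alpha\|c_t\|^2$, which is the same for unit loss vectors and weaker for shorter ones. Appendix A discusses further related work and the sources of our techniques.

## 2 Preliminaries

Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, and $\mathcal K\subseteq\mathbb R^d$ is a compact convex set with more than one point. We write $\Pi$ for the Euclidean projection onto $\mathcal K$ and $h(y)=\max_{x\in\mathcal K}y^\top x$ for the support function.

On round $t$, the player sees a unit vector $v_t$, plays $x_t\in\mathcal K$, and then sees $c_t$, where $\|c_t\|\le G$. The regret is

$$\mathrm{Reg}_T=\max_{u\in\mathcal K}\sum_{t=1}^Tc_t^\top(x_t-u).$$

Fix $\alpha\in(0,1)$ and let $\sigma=\sqrt{1-\alpha^2}$. The hint $v_t$ is *valid* if $v_t^\top c_t\ge\alpha\|c_t\|$. The minimax regret $V_T(\mathcal K,\alpha)$ is the infimum, over algorithms, of the worst-case regret on sequences with valid hints. Our algorithms are deterministic, and our lower bounds also hold for the expected regret of randomized algorithms.

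A vector $\nu$, possibly zero, is *normal* to $\mathcal K$ at $x\in\mathcal K$ if $\nu^\top(u-x)\le0$ for all $u\in\mathcal K$.

**Definition 2.1.** *The set $\mathcal K$ is $\rho$-convex if, whenever $\nu$ is normal to $\mathcal K$ at $x$,*

$$\nu^\top(u-x)+\frac{\|\nu\|}{2\rho}\|u-x\|^2\le0\qquad\text{for all }u\in\mathcal K.\tag{3}$$

*We write $\rho(\mathcal K)$ for the least such $\rho$, and set $\rho(\mathcal K)=\infty$ if there is none.*

For a unit normal $\nu$, (3) says that $\mathcal K$ lies in the ball of radius $\rho$ centered at $x-\rho\nu$. Thus $\mathcal K$ has diameter at most $2\rho$. Finiteness of $\rho(\mathcal K)$ is one of the standard equivalent definitions of a strongly convex set [17]. For a smooth body of positive curvature, $\rho(\mathcal K)$ is the largest principal radius of curvature.

The next lemma finds a direction that witnesses a large radius. The proposition after it relates $\rho$ to the parameters of (1). Both are proved in Appendix B.

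**Lemma 2.2.** *If $\rho>0$ and $\mathcal K$ is not $\rho$-convex, then there are orthonormal vectors $e,f$ such that, for all sufficiently small $\eta>0$,*

$$h(e+\eta f)+h(e-\eta f)-2h(e)\ge2\rho\bigl(\sqrt{1+\eta^2}-1\bigr).$$

**Proposition 2.3.** *Let $\mathcal K$ be the unit ball of a norm $\|\cdot\|_{\mathcal K}$ with $\frac1R\|\cdot\|\le\|\cdot\|_{\mathcal K}\le\frac1r\|\cdot\|$. Suppose that $\mathcal K$ is $(C,2)$-uniformly convex, that is, $\|\frac{x+y}2\|_{\mathcal K}\le1-C\|x-y\|_{\mathcal K}^2$ for all $x,y\in\mathcal K$. Then $\rho(\mathcal K)\le R^2/(8Cr)$.*

We also need the size of $\Gamma_T$. From $s_t^2=(s_{t-1}+\alpha)^2+\sigma^2$, induction gives $\max\{\alpha t,\sqrt t\}\le s_t\le\alpha t+\sqrt t$. In particular, $\Gamma_T(\alpha)\le\sqrt T$. The same identity gives

$$\Gamma_T(\alpha)=\sum_{t=1}^T\frac{\sigma^2}{s_t+s_{t-1}+\alpha}.$$

The $t$-th denominator is at least $2\alpha t$ and is within a factor of two of $\alpha t+\sqrt t$. Therefore

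$$\Gamma_T(\alpha)\le\frac{1-\alpha^2}{2\alpha}(1+\ln T),\qquad \Gamma_T(\alpha)=\Theta\Bigl(\frac{1-\alpha^2}{\alpha}\ln\bigl(1+\alpha\sqrt T\bigr)\Bigr),\tag{4}$$

with absolute implied constants.

Dividing $\mathcal K$ by $\rho$ and the losses by $G$ divides the regret by $\rho G$. In the algorithms, lemmas and proofs of Sections 3 and 4, we therefore take $\rho=G=1$.

## 3 Optimal Regret Bounds for Strongly Convex $\mathcal K$

A natural use of the hint is to step from a current point in the direction $-v_t$ and project back onto $\mathcal K$. The difficulty is the length of the step. We choose it so that the step overshoots $\mathcal K$ by a prescribed distance. The projection then supplies a normal vector of prescribed length, and (3) converts this vector into curvature of the loss.

The player keeps a *state* $(w,L)$, where $w\in\mathcal K$ and $L\ge0$ is the curvature collected so far. Given a hint $v$, a *move* is a triple $(x,\beta,\nu)$ such that $x\in\mathcal K$, $\beta\ge0$, $\nu$ is normal to $\mathcal K$ at $x$, and

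$$L(w-x)=\beta v+\nu.\tag{5}$$

We call $\mu=\|\nu\|$ the *overshoot* of the move. By the triangle inequality,

$$L\|x-w\|\ge|\beta-\mu|.\tag{6}$$

Every overshoot $\mu>0$ can be achieved. If $L>0$, each $\beta\ge0$ determines a move with $x=\Pi(w-\beta v/L)$. Its overshoot is $L\cdot\mathrm{dist}(w-\beta v/L,\mathcal K)$, which is continuous in $\beta$, vanishes at $\beta=0$, and tends to infinity. If $L=0$, take $x\in\arg\min_{u\in\mathcal K}v^\top u$, $\beta=\mu$ and $\nu=-\mu v$.

After playing $x$ and seeing a loss vector $c$ of length $\lambda\in(0,1]$, the player forms the *virtual loss*

$$\hat c(u)=c^\top(u-x)+\lambda\Bigl(\nu^\top(u-x)+\frac\mu2\|u-x\|^2\Bigr).$$

By (3), $\hat c(u)\le c^\top(u-x)$ on $\mathcal K$. The state is updated to

$$L^+=L+\lambda\mu,\qquad w^+=\operatorname*{arg\,min}_{u\in\mathcal K}\Bigl\{\frac L2\|u-w\|^2+\hat c(u)\Bigr\}=\Pi\Bigl(\frac{Lw+\lambda(\mu x-\nu)-c}{L^+}\Bigr).\tag{7}$$

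If $c=0$, the state is left unchanged. The following lemma does not assume that the hint is valid.

**Lemma 3.1.** *Let $\mathcal K$ be $1$-convex, let $L+\mu>0$, and let $c=\lambda\bar c$ with $\|\bar c\|=1$ and $0<\lambda\le1$. For every $u\in\mathcal K$,*

$$c^\top(x-u)+\frac{L^+}2\|u-w^+\|^2-\frac L2\|u-w\|^2\le\lambda D,\qquad\text{where}\quad D=\frac{\|\bar c-\beta v\|^2}{2(L+\mu)}-\frac L2\|x-w\|^2.$$

*Proof.* For $z\in[0,1]$, define

$$q_z(u)=\frac L2\|u-w\|^2+z\Bigl((\bar c+\nu)^\top(u-x)+\frac\mu2\|u-x\|^2\Bigr).$$

The quadratic $q_1$ has Hessian $(L+\mu)I$, and (5) gives $\nabla q_1(x)=\bar c-\beta v$. Its minimum over $\mathbb R^d$ is therefore $-D$. Since $q_0\ge0$, we have $q_\lambda=(1-\lambda)q_0+\lambda q_1\ge-\lambda D$ everywhere.

The function $q_\lambda$ is $L^+$-strongly convex, and $w^+$ minimizes it over $\mathcal K$. Hence, for $u\in\mathcal K$,

$$-\lambda D+\frac{L^+}2\|u-w^+\|^2\le q_\lambda(u)=\frac L2\|u-w\|^2+\hat c(u)\le\frac L2\|u-w\|^2+c^\top(u-x).\qquad\square$$

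Now suppose that the hint is valid and $\mu>0$. Since $\beta\ge0$,

$$\|\bar c-\beta v\|^2\le1-2\alpha\beta+\beta^2=\sigma^2+(\beta-\alpha)^2.$$

By (6) and the Cauchy–Schwarz inequality,

$$(\beta-\alpha)^2\le\bigl(L\|x-w\|+|\mu-\alpha|\bigr)^2\le(L+\mu)\Bigl(L\|x-w\|^2+\frac{(\mu-\alpha)^2}\mu\Bigr).$$

Combining the last two displays gives

$$D\le k(L,\mu):=\frac{\sigma^2}{2(L+\mu)}+\frac{(\mu-\alpha)^2}{2\mu}.\tag{8}$$

This bound does not involve the set, the hint or the step length. It remains to choose the overshoots, which is a scalar planning problem. Let $b_0=0$ and, for $L\ge0$, let

$$b_n(L)=\min_{m_1,\dots,m_n>0}\ \sum_{i=1}^nk(L+m_1+\dots+m_{i-1},\,m_i).$$

The minimum is attained, because the terms are nonnegative and $(m-\alpha)^2/m\to\infty$ as $m\to0$ or $m\to\infty$. By definition, $b_{n+1}(L)=\min_{\mu>0}\{k(L,\mu)+b_n(L+\mu)\}$.

---

**Algorithm 1** $\mathcal A_{\rm exact}$ FOR STRONGLY CONVEX $\mathcal K$

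Choose any $w_0\in\mathcal K$ and let $L_0=0$. For $t=1,\dots,T$:

1. Let $\mu_t>0$ minimize $k(L_{t-1},\mu)+b_{T-t}(L_{t-1}+\mu)$.
2. Given $v_t$, find a move $(x_t,\beta_t,\nu_t)$ from $(w_{t-1},L_{t-1})$ with overshoot $\mu_t$.
3. Play $x_t$, observe $c_t$, and obtain $(w_t,L_t)$ from (7).

---

The planning problem leads to the recursion (2).

**Lemma 3.2.** *Each $b_n$ is convex, $b_n\le b_{n+1}$, and $b_T(0)\le\Gamma_T(\alpha)$.*

*Proof.* The sum defining $b_n$ is jointly convex in $(L,m_1,\dots,m_n)$, so $b_n$ is convex. Dropping the last term of the sum defining $b_{n+1}$ shows that $b_n\le b_{n+1}$.

For the third claim, set $M_T=s_T$ and, going backwards in $t$,

$$M_{t-1}=\frac{s_{t-1}}{s_{t-1}+\alpha}M_t,\qquad m_t=M_t-M_{t-1}=\frac{\alpha}{s_{t-1}+\alpha}M_t.$$

Then $M_0=0$, and $M_t,m_t>0$ for $t\ge1$. With the convention $s_0^2/M_0=0$,

$$\frac{\sigma^2}{M_t}+\frac{\alpha^2}{m_t}=\frac{\sigma^2+\alpha(s_{t-1}+\alpha)}{M_t}=\frac{s_t^2-s_{t-1}(s_{t-1}+\alpha)}{M_t}=\frac{s_t^2}{M_t}-\frac{s_{t-1}^2}{M_{t-1}}.$$

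It follows that

$$b_T(0)\le\sum_{t=1}^T\Bigl(\frac{\sigma^2}{2M_t}+\frac{\alpha^2}{2m_t}+\frac{m_t}2-\alpha\Bigr)=\frac{s_T^2}{2M_T}+\frac{M_T}2-\alpha T=s_T-\alpha T.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.3.** *Let $\mathcal K$ be $\rho$-convex. Suppose that $\|c_t\|\le G$, $\|v_t\|=1$ and $v_t^\top c_t\ge\alpha\|c_t\|$ for all $t$. Then Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\rho G\,\Gamma_T(\alpha).$$

*If Step 1 is replaced by $\mu_t=\alpha$, the algorithm does not use $T$, and for all $T$ it satisfies*

$$\mathrm{Reg}_T\le\frac{1-\alpha^2}{2\alpha}\,\rho G\,(1+\ln T).$$

*Proof.* Fix $u\in\mathcal K$, write $\lambda_t=\|c_t\|$, and let

$$U_t=\sum_{i\le t}c_i^\top(x_i-u)+\frac{L_t}2\|u-w_t\|^2.\tag{9}$$

Lemma 3.1 and (8) give $U_t-U_{t-1}\le\lambda_tk(L_{t-1},\mu_t)$. This also holds when $c_t=0$.

Abbreviate $L=L_{t-1}$, $\lambda=\lambda_t$, $\mu=\mu_t$ and $n=T-t$. By Lemma 3.2 and the choice of $\mu$,

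$$\begin{aligned}\lambda k(L,\mu)+b_n(L+\lambda\mu)&\le\lambda\bigl(k(L,\mu)+b_n(L+\mu)\bigr)+(1-\lambda)b_n(L)\\&=\lambda b_{n+1}(L)+(1-\lambda)b_n(L)\le b_{n+1}(L).\end{aligned}$$

Thus $U_t+b_{T-t}(L_t)$ is nonincreasing in $t$. Since $U_0=0$, we obtain $U_T\le b_T(0)\le\Gamma_T(\alpha)$, which proves the first claim.

If $\mu_t=\alpha$ throughout, then $L_t=\alpha n_t$, where $n_t=\sum_{i\le t}\lambda_i$. Since $n_{t-1}+1\ge\max\{1,n_t\}$,

$$U_T\le\frac{\sigma^2}{2\alpha}\sum_{t=1}^T\frac{\lambda_t}{n_{t-1}+1}\le\frac{\sigma^2}{2\alpha}\int_0^T\frac{dy}{\max\{1,y\}}=\frac{\sigma^2}{2\alpha}(1+\ln T).\qquad\square$$

Apart from knowing $\rho$, the algorithm accesses $\mathcal K$ through projections, and through linear minimization while $L=0$. Step 2 is a one-dimensional search. Step 1 is a convex program in at most $T$ scalars and does not depend on $\mathcal K$ or $d$. The analysis assumes that these steps are performed exactly.

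## 4 Optimal Regret Bounds for Hints That Are Valid on Average

We now allow arbitrary unit vectors as hints, and the player is not told $\alpha$ or $T$. Define

$$A_t=\frac1G\sum_{i\le t}v_i^\top c_i,\qquad n_t=\frac1G\sum_{i\le t}\|c_i\|,\qquad N_t=9+n_t.$$

Insisting on a fixed overshoot is now unsafe, since one wrong hint could send the action across $\mathcal K$. Instead, we treat the step length as a bet that the total correlation $A_t$ grows faster than the curvature $L_t$. If $L_t$ falls far behind $A_t$, the winnings pay for raising $L_t$ directly. The bets come from a potential $P$, and $L_t$ is kept above a floor $\Lambda_t$:

$$P(E,N)=N^{-6}e^{E/\sqrt N},\qquad\Lambda_t=\max\bigl\{\sqrt{N_t},\ A_t-7\sqrt{N_t}\ln N_t\bigr\}.$$

---

**Algorithm 2** $\mathcal A_{\rm avg}$ FOR HINTS OF UNKNOWN QUALITY

Choose any $w_0\in\mathcal K$ and let $L_0=3$. For $t=1,2,\dots$:

1. Let $p_t=\partial_EP(A_{t-1}-L_{t-1},N_{t-1})$.
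2. Given $v_t$, take the move from $(w_{t-1},L_{t-1})$ with $\beta_t=p_tL_{t-1}$. If its overshoot exceeds $1$, decrease $\beta_t$ until the overshoot equals $1$.
3. Play $x_t$, observe $c_t$, obtain $(w_t,L_t^+)$ from (7), and set $L_t=\max\{L_t^+,\Lambda_t\}$.

---

As before, $\lambda_t=\|c_t\|\le1$. For every nonnegative nonincreasing function $\varphi$, we have

$$\sum_{i\le t}\lambda_i\varphi(N_{i-1})\le\int_8^{N_t-1}\varphi(y)\,dy,\tag{10}$$

because the interval $[N_{i-1}-1,N_i-1]$ has length $\lambda_i$ and lies to the left of $N_{i-1}$.

**Lemma 4.1.** *Let $\mathcal K$ be $1$-convex and $G=1$. Let $t^*$ be the largest $t\in\{0,\dots,T\}$ with $\Lambda_t=\sqrt{N_t}$. For every $\gamma\in[0,1]$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le3\sqrt{N_{t^*}}+\frac{1+\gamma^2}2\sum_{t=1}^T\frac{\lambda_t}{\Lambda_{t-1}}-\gamma\ln\Lambda_T.$$

*Proof.* Fix $u\in\mathcal K$, define $U_t$ by (9), and let

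$$W_t=U_t+P(A_t-L_t,N_t)+\gamma\ln L_t.$$

A round with $c_t=0$ changes nothing. For any other round, write $L=L_{t-1}$, $N=N_{t-1}$, $E=A_{t-1}-L$ and $a=v_t^\top c_t/\lambda_t$, and drop the subscripts on $\lambda,\mu,\beta,p$. We first bound the change in $W$ with $L_t^+$ in place of $L_t$.

*The change in $U$.* By (6), the quantity $D$ of Lemma 3.1 satisfies

$$D\le\frac{1-2\beta a+\beta^2-(\beta-\mu)^2}{2L}=\frac{1-\mu^2}{2L}+\frac\beta L(\mu-a)\le\frac{1-\mu^2}{2L}+p(\mu-a).\tag{11}$$

For the last step, either $\beta/L=p$, or $\beta/L<p$ and $\mu=1\ge a$.

*The change in $P$.* The new arguments are $E'=E+\lambda(a-\mu)$ and $N+\lambda$. Put $\zeta=\lambda(a-\mu)/\sqrt N$. Since $0\le\mu\le1$ and $N\ge9$, we have $|\zeta|\le2/3$ and $\zeta^2\le4\lambda/N$. Taylor's theorem gives

$$e^\zeta\le1+\zeta+\tfrac12\zeta^2\max\{1,e^\zeta\}\le1+\zeta+\zeta^2e^\zeta,$$

and so $(1-4\lambda/N)e^\zeta\le1+\zeta$.

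Next, $(1+y)^{-6}\le1-4y$ on $[0,1/9]$, by convexity and a check at the endpoints. Also, the derivative of $y\mapsto e^{E'/\sqrt y}$ is $-ze^z/(2y)\le1/y$, where $z=E'/\sqrt y$. These facts give

$$\begin{aligned}P(E',N+\lambda)&\le(N+\lambda)^{-6}\bigl(e^{E'/\sqrt N}+\lambda/N\bigr)\\&\le(1-4\lambda/N)\,e^\zeta P(E,N)+\lambda N^{-7}\\&\le P(E,N)+\lambda p(a-\mu)+\lambda N^{-7}.\end{aligned}\tag{12}$$

The term $\gamma\ln L$ increases by at most $\gamma\lambda\mu/L$. We add this to $\lambda$ times (11) and to (12). The terms involving $p$ cancel, and $1-\mu^2+2\gamma\mu\le1+\gamma^2$. So far, then, $W$ has increased by at most

$$\lambda\,\frac{1+\gamma^2}{2L}+\lambda N^{-7}.$$

*Raising the curvature to the floor.* Suppose that $L_t^+<\Lambda_t$. Increase the curvature $y$ continuously from $L_t^+$ to $\Lambda_t$. Since $\mathcal K$ has diameter at most $2$ and $y\ge3$, the derivative of $W$ in $y$ is at most $3-\partial_EP(A_t-y,N_t)$.

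If $\Lambda_t>\sqrt{N_t}$, then $A_t-y\ge7\sqrt{N_t}\ln N_t$. In this case $\partial_EP\ge\sqrt{N_t}\ge3$, and $W$ does not increase. If $\Lambda_t=\sqrt{N_t}$, then $t\le t^*$. In this case $W$ increases by at most $3(\sqrt{N_t}-\sqrt{N_{t-1}})$, because $L_t^+\ge\sqrt{N_{t-1}}$. These increases total at most $3\sqrt{N_{t^*}}-9$.

Finally, $W_0\le6+9^{-6}+\ln3<8$, and $\sum_t\lambda_tN_{t-1}^{-7}<1$ by (10). The lemma follows by summing over the rounds and using $L_t\ge\Lambda_t$ and $P\ge0$. $\square$

**Theorem 4.2.** *Let $\mathcal K$ be $\rho$-convex and $\|c_t\|\le G$. Algorithm 2 has the following guarantees, simultaneously for all $T\ge1$, $\alpha\in(0,1)$, $B\ge0$ and $\kappa\in[0,1)$.*

*(a) For arbitrary hints, $\mathrm{Reg}_T\le4\rho G\sqrt{T+9}$.*

*(b) If $A_t\ge\alpha n_t-B$ for all $t\le T$, then*

$$\mathrm{Reg}_T\le\rho G\Bigl(8\sqrt{B/\alpha}+\frac{113}\alpha\ln(T+9)\Bigr).$$

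*(c) If $A_t\ge\alpha n_t-B(1+n_t)^\kappa$ for all $t\le T$, then*

$$\mathrm{Reg}_T\le\rho G\Bigl(\frac{1-\alpha^2}{2\alpha}\ln T+C_{\alpha,B,\kappa}\Bigr),$$

*where $C_{\alpha,B,\kappa}$ depends only on $\alpha$, $B$ and $\kappa$.*

*Proof.* (a) Apply Lemma 4.1 with $\gamma=0$. By (10), $\sum_t\lambda_t/\Lambda_{t-1}\le2\sqrt{N_T}$, and $N_T\le T+9$.

(b) Let $\ell=\ln(T+9)$ and $N^*=(2\sqrt{B/\alpha}+28\ell/\alpha)^2$. If $N_t\ge N^*$, then both $B+9\alpha$ and $7\sqrt{N_t}\ln N_t$ are at most $\alpha N_t/4$. Hence $\Lambda_t\ge\alpha N_t/2>\sqrt{N_t}$ for such $t$, and so $N_{t^*}<N^*$.

By (10), the rounds with $N_{t-1}<N^*$ contribute at most $2\sqrt{N^*}$ to $\sum_t\lambda_t/\Lambda_{t-1}$. The other rounds contribute at most $2\ell/\alpha$. Lemma 4.1 with $\gamma=0$ gives $\mathrm{Reg}_T\le4\sqrt{N^*}+\ell/\alpha$, as claimed.

(c) In this part, constants depend only on $\alpha$, $B$ and $\kappa$. With $\kappa'=\max\{\kappa,2/3\}$, the hypothesis gives $\Lambda_t\ge\max\{\sqrt{N_t},\ \alpha N_t-O(N_t^{\kappa'})\}$. Consequently,

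$$N_{t^*}=O(1),\qquad\frac1{\Lambda_t}\le\frac1{\alpha N_t}+O\bigl(N_t^{\kappa'-2}\bigr),\qquad\ln\Lambda_T\ge\ln N_T-O(1).$$

Apply Lemma 4.1 with $\gamma=\alpha$. Since $\kappa'<1$, (10) gives

$$\mathrm{Reg}_T\le\Bigl(\frac{1+\alpha^2}{2\alpha}-\alpha\Bigr)\ln N_T+O(1)\le\frac{1-\alpha^2}{2\alpha}\ln T+O(1).\qquad\square$$

An invalid hint lowers $A_t-\alpha n_t$ by at most $2$. Part (b), with $2B$ in place of $B$, therefore covers any $B$ invalid hints.

Part (c) allows a linear number of invalid hints. For example, suppose that $\|c_t\|=G$ and that $\mathbb E[v_t^\top c_t\mid\text{earlier rounds}]\ge\alpha G$. By the Azuma–Hoeffding inequality, the hypothesis of (c) holds for all $t$, with $\kappa=2/3$, except with probability $\sum_{t\ge1}e^{-B^2t^{1/3}/2}$. This sum tends to zero as $B$ grows. The rounds need not be independent, and the hints need not come from a finite set.

## 5 Lower Bounds

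Each bound in this section uses a random sequence of hints and losses that does not depend on the player's actions. We normalize $G=1$ in the proofs. We first show that Theorem 3.3 cannot be improved for any horizon or any correlation.

**Theorem 5.1.** *If $\mathcal K$ is a Euclidean ball of radius $\rho$, then $V_T(\mathcal K,\alpha)=\rho G\,\Gamma_T(\alpha)$ for every $T\ge1$ and $\alpha\in(0,1)$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, we may assume that $\mathcal K$ is the unit ball centered at the origin.

Let $S_t=c_1+\dots+c_t$. Take $v_1$ arbitrary and $v_t=S_{t-1}/\|S_{t-1}\|$ for $t>1$. Let $f_t$ be a unit vector orthogonal to $v_t$ and determined by $v_t$. Set $c_t=\alpha v_t+\sigma\xi_tf_t$, where the $\xi_t$ are independent uniform signs.

The hints are valid, and $\|S_t\|^2=(\|S_{t-1}\|+\alpha)^2+\sigma^2$. Hence $\|S_T\|=s_T$, and the best fixed action has loss $-s_T$. The player's expected loss on round $t$ is $\alpha\,\mathbb E[v_t^\top x_t]\ge-\alpha$. The expected regret is thus at least $s_T-\alpha T$. $\square$

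We next show that the leading constant is optimal on every set. We use the van Trees inequality [8] in the following form. Let $\theta$ have an absolutely continuous density on $[-\epsilon,\epsilon]\subset(-1,1)$ that vanishes at the endpoints and has finite Fisher information $J$. Given $\theta$, let $\xi_1,\dots,\xi_t$ be independent signs with mean $\theta$. Each sign has Fisher information $1/(1-\theta^2)$, and every estimator $\hat\theta$ based on the signs satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\Bigl(\frac t{1-\epsilon^2}+J\Bigr)^{-1}.\tag{13}$$

**Theorem 5.2.** *For every compact convex $\mathcal K\subseteq\mathbb R^d$ with more than one point, where $d\ge2$, and every $\alpha\in(0,1)$,*

$$\lim_{T\to\infty}\frac{V_T(\mathcal K,\alpha)}{\ln T}=\frac{1-\alpha^2}{2\alpha}\,G\,\rho(\mathcal K)\in(0,\infty].$$

*In particular, $V_T(\mathcal K,\alpha)=O(\log T)$ if and only if $\mathcal K$ is strongly convex. The lower bound holds even when the hint is the same on all rounds.*

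*Proof.* The upper bound is Theorem 3.3. Fix $0<\rho'<\rho<\rho(\mathcal K)$, and let $e,f$ be given by Lemma 2.2. Put

$$e_\phi=e\cos\phi+f\sin\phi,\qquad f_\phi=-e\sin\phi+f\cos\phi,\qquad H(\phi)=h(e_\phi).$$

The function $H$ is continuous but may not be differentiable. We smooth it by rotating the whole instance through a small random angle.

Let $\psi$ be the sum of two independent uniform variables on $[-\tau/2,\tau/2]$, and let $\bar H(\phi)=\mathbb EH(\phi+\psi)$. Then $\bar H$ is twice continuously differentiable, with

$$\bar H''(\phi)=\frac{H(\phi+\tau)+H(\phi-\tau)-2H(\phi)}{\tau^2}.$$

For small $\tau$, Lemma 2.2 with $\eta=\tan\tau$, multiplied by $\cos\tau$, gives

$$H(\tau)+H(-\tau)-2H(0)\ge2(1-\cos\tau)\bigl(\rho-H(0)\bigr).$$

As $\tau\to0$, we have $\bar H(0)\to H(0)$ and $2(1-\cos\tau)/\tau^2\to1$. We can therefore fix $\tau$ so that $\bar H(0)+\bar H''(0)>\rho'$. Define

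$$g(m)=\mathbb E\,h(\alpha e_\psi+\sigma mf_\psi)=\sqrt{\alpha^2+\sigma^2m^2}\;\bar H\Bigl(\arctan\frac{\sigma m}\alpha\Bigr).$$

The function $g$ is twice continuously differentiable, and $g''(0)=\frac{\sigma^2}\alpha\bigl(\bar H(0)+\bar H''(0)\bigr)$. Hence $g''\ge\sigma^2\rho'/\alpha$ on $[-\epsilon,\epsilon]$ for all sufficiently small $\epsilon>0$.

The adversary draws $\psi$ and, independently, draws $\theta$ with density $\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$ on $[-\epsilon,\epsilon]$. This density has $J=\pi^2/\epsilon^2$. Given $\theta$, the adversary draws independent signs $\xi_t$ with mean $\theta$ and uses

$$v_t=-e_\psi,\qquad c_t=-(\alpha e_\psi+\sigma\xi_tf_\psi).$$

These losses have unit length, and the hints are valid.

Let $\theta_t=\mathbb E[\theta\mid\xi_1,\dots,\xi_t]$. Given $\psi$ and the earlier rounds, the mean of $c_t$ is $-(\alpha e_\psi+\sigma\theta_{t-1}f_\psi)$. Since $\theta_{t-1}$ is independent of $\psi$, every player has $\mathbb E[c_t^\top x_t]\ge-\mathbb Eg(\theta_{t-1})$. The fixed action that maximizes $(\alpha e_\psi+\sigma\theta f_\psi)^\top u$ over $\mathcal K$ has expected loss $-\mathbb Eg(\theta)$ per round. Thus

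$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=0}^{T-1}\mathbb E\bigl[g(\theta)-g(\theta_t)\bigr]\ge\frac{\sigma^2\rho'}{2\alpha}\sum_{t=0}^{T-1}\mathbb E(\theta-\theta_t)^2.$$

The second step uses the lower bound on $g''$ and the identity $\mathbb E[g'(\theta_t)(\theta-\theta_t)]=0$.

By (13), the last sum is at least $(1-\epsilon^2)\ln T-O_\epsilon(1)$. Therefore $\liminf_TV_T/\ln T\ge(1-\epsilon^2)\sigma^2\rho'/(2\alpha)$. Let $\epsilon\to0$, and then let $\rho'\to\rho(\mathcal K)$. $\square$

Finally, the dependence on invalid hints in Theorem 4.2(b) has the right order.

**Theorem 5.3.** *Let $\mathcal K$ be the unit ball, let $G=1$, and let $B\ge1$ be an integer. For every algorithm, some sequence with at most $B$ invalid hints forces regret at least $\frac15\sqrt n$, where $n=\min\{T,\lfloor B/\alpha\rfloor\}$.*

*Proof.* Fix orthonormal vectors $v,f$ and always give the hint $v$. Call round $t$ *active* if $t\le n$ and fewer than $B$ earlier hints were invalid. On an active round, let $c_t=-v$ with probability $\alpha/(1+\alpha)$, and otherwise let $c_t=\alpha v\pm\sigma f$ with a uniform sign. On other rounds, let $c_t=0$.

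Each $c_t$ has conditional mean zero. The expected regret is therefore $\mathbb E\|S_n\|$, where $S_t=c_1+\dots+c_t$. By Markov's inequality, round $t\le n$ is inactive with probability at most $(t-1)\alpha/B\le(t-1)/n$. So $\mathbb E\|S_n\|^2\ge n/2$.

Expanding the fourth power gives $\mathbb E\|S_t\|^4\le\mathbb E\|S_{t-1}\|^4+6(t-1)+1$, so $\mathbb E\|S_n\|^4\le3n^2$. By Hölder's inequality, $\mathbb E\|S_n\|\ge(n/2)^{3/2}/(3n^2)^{1/2}\ge\sqrt n/5$. $\square$

For $T^{-1/4}\le\alpha\le1/2$, Theorems 4.2, 5.1 and 5.3, together with (4), show that the minimax regret on the unit ball with $B$ invalid hints is

$$\Theta\Bigl(\min\Bigl\{\sqrt T,\ \sqrt{B/\alpha}+\frac{\ln T}\alpha\Bigr\}\Bigr).$$

## A Additional Related Works

**Curved sets without hints.** Follow-the-Leader has logarithmic regret on a strongly convex set when the norm of the cumulative loss grows linearly [11, 13]. With hints that change direction, the cumulative loss can stay near zero, so those results do not apply. Tsuchiya and Ito [16] use a ball that encloses $\mathcal K$ and touches it at the optimum to obtain fast stochastic rates. We use such a ball at the played point. Mayo [12] computes the exact coefficient of $\log T$ for particular algorithms under i.i.d. losses on $\ell_p$ balls, in terms of the Hessian of the support function. Theorem 5.2 instead identifies a minimax coefficient for adversarial losses.

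**Sources of the upper bounds.** The idea of turning a hint into a curved virtual loss is from [7], and [3] made that loss strongly convex. Our two projections follow the pattern of optimistic gradient descent [6, 14]. Using accumulated curvature as the inverse step size, and paying to add curvature, come from [9, 2]. Exponential betting potentials are standard in unconstrained online learning [15]. An auxiliary one-dimensional learner also controls the use of hints in [5]. The new ingredients here are the choice of the step by its overshoot, the resulting reduction to a scalar problem, and the exact solution of that problem.

**Sources of the lower bounds.** The proof of Theorem 5.1 adds a drift to the orthogonal adversary of [1]. At $\alpha=0$, formula (2) returns the exact value $\sqrt T$ found there for the game without hints. The Bayesian two-point adversary in Theorem 5.2 follows the construction for ellipses in [11]. We use Lemma 2.2, the random rotation and the van Trees inequality to handle every convex set with the sharp constant. Theorem 5.3 adds an orthogonal component to the mean-zero construction in [3, Section 4.2].

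## B Omitted Proofs

### B.1 Proof of Lemma 2.2

The function $F(y)=\rho\|y\|-h(y)$ is continuous and positively homogeneous. We first show that it is not convex.

Suppose that it were. Let $\nu$ be a unit normal at $x$, and let $z$ be a subgradient of $F$ at $\nu$. By homogeneity, $z^\top y\le F(y)$ for all $y$, with equality at $y=\nu$. For $u\in\mathcal K$, we then have $(u+z)^\top y\le\rho\|y\|$ for all $y$, so $\|u+z\|\le\rho$. Moreover, $(x+z)^\top\nu=h(\nu)+F(\nu)=\rho$, which forces $x+z=\rho\nu$. Hence $\|u-x+\rho\nu\|\le\rho$ for all $u\in\mathcal K$. This is (3), contrary to the hypothesis.

Since $F$ is positively homogeneous and not convex, there are $y_0,y_1$ with $F(y_0+y_1)>F(y_0)+F(y_1)$. By continuity and $d\ge2$, we may take them linearly independent. Write $y_\theta=(1-\theta)y_0+\theta y_1$. The function

$$\theta\mapsto F(y_\theta)-(1-\theta)F(y_0)-\theta F(y_1)$$

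vanishes at $0$ and $1$ and is positive at $1/2$. It therefore attains its maximum $m$ over $[0,1]$ at an interior point $\theta^*$.

Let $\ell$ be the linear functional on the span of $y_0,y_1$ with $\ell(y_i)=F(y_i)+m$ for $i=0,1$. Then $F\le\ell$ on the segment $[y_0,y_1]$, with equality at $y_{\theta^*}$. By homogeneity, $F\le\ell$ on the cone generated by this segment.

Let $e=y_{\theta^*}/\|y_{\theta^*}\|$, and let $f$ be a unit vector in the span orthogonal to $e$. For small $\eta$, both $e+\eta f$ and $e-\eta f$ lie in the cone. Thus

$$F(e+\eta f)+F(e-\eta f)\le2\ell(e)=2F(e),$$

which rearranges to the claim. $\square$

### B.2 Proof of Proposition 2.3

Put $m=Cr/R^2$. For $x,y\in\mathcal K$, the hypotheses give $\|\frac{x+y}2\|_{\mathcal K}\le1-C\|x-y\|^2/R^2$. Hence $\mathcal K$ contains the Euclidean ball of radius $m\|x-y\|^2$ around $\frac{x+y}2$.

Let $0<\rho<\rho(\mathcal K)$, and take $e,f$ from Lemma 2.2. Let $x_\pm$ maximize $(e\pm\eta f)^\top x$ over $\mathcal K$, and put $\Delta=\|x_+-x_-\|$. Then $h(e)\ge\frac12e^\top(x_++x_-)+m\Delta^2$. For small $\eta>0$, it follows that

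$$2\rho\bigl(\sqrt{1+\eta^2}-1\bigr)\le h(e+\eta f)+h(e-\eta f)-2h(e)\le\eta\Delta-2m\Delta^2\le\frac{\eta^2}{8m}.$$

Dividing by $\eta^2$ and letting $\eta\to0$ gives $\rho\le1/(8m)=R^2/(8Cr)$. This holds for every $\rho<\rho(\mathcal K)$, which proves the proposition. $\square$
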